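\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathbb S}
\newcommand{\mV}{\mathbb V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\hu}{\widehat u}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
\textbf{\Large A gradient method with an optimized scalar weight: recovering Newton's step in higher-order and solenoidal Sobolev spaces}
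\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Novruzi and Protas proposed a gradient method in which a positive scalar weight in the Sobolev inner product is optimized at every iteration. They showed that a finite-dimensional projection of the error decreases quadratically. We determine what this method achieves when the partition carrying the weight is refined. We work on a bounded domain in dimension $d\ge2$, either in $H^p_0$ with $p\ge2$ or in the space of divergence-free $H^p_0$ fields with $p\ge1$. In these spaces the gradients of an energy $e$ at a point $u$ are shown to be dense, in norm, in the whole convex set $\{g:\|g\|_{L^2}^2\le e'(u;g)\}$. Hence, for any energy with a coercive Lipschitz Hessian, local or not, and any step size above an explicit threshold, a single optimized gradient step tends to Newton's step. With sufficient refinement at each iteration, the method converges locally quadratically in the full norm. We then keep the partition fixed during the iterations. For Hessians which are compact perturbations of elliptic operators with continuous coefficients, we compute the exact level at which the worst-case contraction factor saturates as the mesh size tends to zero. All three conclusions fail in the remaining scalar spaces, namely when $p=1$ or $d=1$. The weight is assumed to be optimized globally, up to a tolerance, and no bound on the number of cells is given.
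\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the solution of the unconstrained problem
\begin{equation}\label{e:min}
e(\hu)=\min\{e(u),\ u\in H\}
\end{equation}
by steepest descent in a Sobolev space $H$. The gradient depends on the inner product, and a good choice of the latter can speed up the iterations considerably \cite{N,PBH}. If all inner products are allowed, Newton's method is itself a gradient method, see \cite{KN}. We ask how much of this freedom remains when the only adjustable quantity is one positive scalar function.

Let $\Omega\subset\mR^d$ be a bounded connected Lipschitz open set and let $p\ge1$ be an integer. We take for $H$ the closure in the $H^p$ norm of one of the spaces
\begin{itemize}
\item[(S)] $\cD=C_c^\infty(\Omega)$, the scalar case, in which $H=H^p_0(\Omega)$;
\item[(V)] $\cD=\{v\in C_c^\infty(\Omega;\mR^d),\ \dv v=0\}$ with $d\ge2$, the solenoidal case.
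\end{itemize}
Higher-order inner products and solenoidal fields both occur in optimization problems of fluid mechanics, see for example \cite{AP}. We write $Dv=\nabla^pv$ for the full tensor of derivatives of order $p$ and set $\|v\|_H=\|Dv\|_{L^2}$. Let $\Lambda^+_\infty$ be the set of all $\lambda\in L^\infty(\Omega)$ with a positive essential infimum. Each such weight defines an inner product on $H$ and a gradient $g(\lambda)\in H$ by
\begin{equation}\label{e:g}
(v,w)_\lambda=\int_\Omega\lambda\,Dv\cdot Dw+v\cdot w\,dx,
\qquad (g(\lambda),v)_\lambda=e'(u;v),\quad\forall v\in H.
\end{equation}
Accordingly, $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ denote the $L^2$ inner product and norm. We assume that $e$ is $C^2$ in a ball around $\hu$, and that in this ball $e''$ is Lipschitz and satisfies
\begin{equation}\label{e:convex}
m\|v\|_H^2\le |v|_u^2:=e''(u;v,v)\le M\|v\|_H^2,\qquad\forall v\in H,
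\end{equation}
with $m>0$. Newton's step $h\in H$ is defined by $e''(u;h,\cdot)=e'(u)$.

Let $\cP=\{\Omega_1,\dots,\Omega_N\}$ be a partition of $\Omega$, up to a null set, into nonempty open sets. We denote by $|\cP|$ the largest diameter of a cell and by $\Lambda^+(\cP)$ the set of positive weights which are constant on each cell. Given a step size $\kappa>0$, the method of Novruzi and Protas \cite{NP} replaces $u$ with $\wt u=u-\kappa g(\hl)$, where $\hl$ minimizes over $\Lambda^+(\cP)$ the function
\begin{equation}\label{e:j}
j(\lambda)=\frac\kappa2e''(u;g(\lambda),g(\lambda))-e'(u;g(\lambda))
=\frac1{2\kappa}\Big(|\kappa g(\lambda)-h|_u^2-|h|_u^2\Big).
\end{equation}
The infimum need not be attained, so we shall use approximate minimizers.

The analysis in \cite{NP} is carried out in $H^1_0(\Omega)$. It shows that the projection of $\wt u-\hu$ onto a subspace of dimension at most $N$, which changes with $u$, is $O(\|u-\hu\|_H^2)$. The one-dimensional computations in \cite{NP} display a fast initial phase followed by linear convergence, and the gain from increasing $N$ saturates. Two questions are thus left open. Can an optimized scalar weight make the \emph{whole} error decrease quadratically? And what determines the level of saturation?

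We answer both questions in all the spaces above, apart from the scalar spaces with $p=1$ or $d=1$. We call the latter \emph{exceptional}. If $H$ is not exceptional, the following holds.
\begin{itemize}
\item[(a)] The closure in $H$ of $\{g(\lambda),\ \lambda\in\Lambda^+_\infty\}$ is $\{g\in H:\|g\|_0^2\le e'(u;g)\}$ (Theorem \ref{th:closure}). In particular, after scaling, every $v$ with $e'(u;v)>0$ is a limit of Sobolev gradients.
\item[(b)] If $\kappa e''(u;v,v)\ge\|v\|_0^2$ for all $v$, then $\kappa g(\hl)\to h$ in $H$ as $|\cP|\to0$. Refining the partition at each iteration then gives local quadratic convergence in $H$ (Theorem \ref{th:quadratic}). No structure is required of the Hessian, and the condition on $\kappa$ is sharp.
\item[(c)] Let $e''(\hu)$ be an elliptic form of order $2p$ with continuous coefficients plus a compact form, and let $\alpha(x)$ be the maximum of its principal symbol at $x$. For a fixed partition, the worst-case contraction factor of the method is at least the smallest $\rho\ge0$ such that
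\[
e''(\hu;v,v)\ge\frac{1-\rho}{1+\rho}\int_\Omega\alpha|Dv|^2dx+\frac{1-\rho}{\kappa}\int_\Omega|v|^2dx,\qquad\forall v\in H,
\]
and it tends to this number as $|\cP|\to0$ (Theorem \ref{th:saturation}).
\end{itemize}
For divergence-free fields and $p=1$, the inner product is given by the same formula as in \cite{NP}. In each exceptional space, (a), (b) and the limit in (c) are false in general (Proposition \ref{p:exceptional}). However, when $d\ge2$, quadratic convergence for an energy on $H^1_0(\Omega)$ is restored by putting the weight on the second derivatives (Remark \ref{r:X}).

Statement (a) describes the states attainable by varying a coefficient, a subject studied in homogenization and optimal design. Marino and Spagnolo \cite{MS} showed that anisotropic second-order operators are limits of isotropic ones, and Milton and Cherkaev \cite{MC} constructed arbitrary elasticity tensors from two isotropic phases of extreme contrast. The closest results we know are those of Camar-Eddine and Seppecher. They proved that the Mosco limits of isotropic diffusion energies in dimension $d\ge3$ are the Dirichlet forms \cite{CS1}, whereas in three-dimensional elasticity no Markov property restricts the limits \cite{CS2}. These theorems concern other operators, and convergence in $L^2$ or in a weak topology. Such convergence does not control \eqref{e:j}, which involves the highest derivatives. This difficulty was raised by Tartar \cite{T94} for second-order design problems, see also \cite{Z}. The exact realization of a prescribed electric field by a scalar conductivity is studied in \cite{BMT}.

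Our proof borrows from \cite{MC} the idea of producing rank-one tensors by repeated lamination, and it uses the wave cone of compensated compactness \cite{T79}. The layers have a vanishing volume fraction, which gives strong convergence. Unlike \cite{CS1,CS2}, we construct no nonlocal interactions. The weight in \eqref{e:j} has to work for one right-hand side only, and this allows us to replace such constructions by a duality argument and a rigidity property of generic functions. As regards (c), the role of the principal symbol for a fixed preconditioner is well understood, see \cite{GNS}. Here the weight may depend on the iterate.

The paper is organized as follows. Section \ref{sec:set} describes the set of all gradients on the basis of a density theorem, and Section \ref{sec:errors} contains the error analysis. The density theorem is proved in Section \ref{sec:weights}. Model problems and the exceptional spaces are discussed in Section \ref{sec:model}, and we conclude in Section \ref{sec:final}.

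\section{The set of gradients generated by scalar weights}\label{sec:set}

For $0\le\lambda\in L^\infty(\Omega)$ we define operators $L_\lambda,R_\lambda:H\to H'$ by
\[
\la L_\lambda v,w\ra=\int_\Omega\lambda\,Dv\cdot Dw\,dx,\qquad \la R_\lambda v,w\ra=(v,w)_\lambda .
\]
Thus $g(\lambda)=R_\lambda^{-1}e'(u)$ and $\|R_\lambda^{-1}\|\le1/\operatorname{ess\,inf}\lambda$. A positive $\lambda\in C(\overline\Omega)$ is the uniform limit of its cell averages $\lambda_\cP\in\Lambda^+(\cP)$. Hence, for such $\lambda$,
\begin{equation}\label{e:step}
\|R_{\lambda_\cP}^{-1}-R_\lambda^{-1}\|\to0\quad\text{as }|\cP|\to0 .
\end{equation}

Every pair $(s,f)=(s,L_\mu s)$ with $\mu\ge0$ satisfies $\la f,s\ra\ge0$. The following theorem, proved in Section \ref{sec:weights}, says that no other restriction survives in the closure.

\begin{theorem}\label{th:density}
Assume that $H$ is not exceptional. Let $s\in H$ and $f\in H'$ satisfy $\la f,s\ra\ge0$, and let $\nu$ be a finite positive Borel measure on $\overline\Omega$. Then for every $\eps>0$ there exist $\wt s\in H$ and $0\le\mu\in C_c^\infty(\Omega)$ such that
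\[
\|\wt s-s\|_H+\|L_\mu\wt s-f\|_{H'}+\nu(\supp\mu)<\eps .
\]
\end{theorem}

The measure $\nu$ will only be needed in Section \ref{s:fixed}. We can now identify the closure of the set of gradients.

\begin{theorem}\label{th:closure}
Assume that $H$ is not exceptional, and let
\[
G_u=\{g\in H,\ \|g\|_0^2\le e'(u;g)\}.
\]
\begin{itemize}
\item[(i)] If $\lambda_0\in C(\overline\Omega)$ is positive, the closure in $H$ of $\{g(\lambda),\ \lambda\in\Lambda_\infty^+,\ \lambda\ge\lambda_0\}$ is $\{g\in H,\ \|g\|_{\lambda_0}^2\le e'(u;g)\}$. This is the ball with diameter $[0,g(\lambda_0)]$ for the norm $\|\cdot\|_{\lambda_0}$.
\item[(ii)] The closure in $H$ of $\{g(\lambda),\ \lambda\in\Lambda^+_\infty\}$ is $G_u$. Moreover, for every $g\in G_u$,
\[
\inf\{\|g(\lambda)-g\|_H,\ \lambda\in\Lambda^+(\cP)\}\to0\quad\text{as }|\cP|\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\|g(\lambda)\|_\lambda^2=e'(u;g(\lambda))$, both closures are contained in the stated sets.

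Conversely, let $\|g\|_{\lambda_0}^2\le e'(u;g)$ and put $f=e'(u)-R_{\lambda_0}g$. Then $\la f,g\ra\ge0$. Let $\wt g$ and $\mu$ be given by Theorem \ref{th:density} for the pair $(g,f)$. We have
\[
R_{\lambda_0+\mu}\big(\wt g-g(\lambda_0+\mu)\big)=R_{\lambda_0}(\wt g-g)+(L_\mu\wt g-f).
\]
As $\|R_{\lambda_0+\mu}^{-1}\|\le1/\min\lambda_0$, it follows that $\|g(\lambda_0+\mu)-g\|_H\le C\eps$, with $C$ independent of $\mu$ and $\eps$. This proves (i), using continuous weights only.

If $0\ne g\in G_u$ and $0<t<1$, then $\|tg\|_0^2<e'(u;tg)$. Hence $tg$ belongs to the ball in (i) for a sufficiently small constant $\lambda_0$. The point $0$ belongs to all these balls. Letting $t\to1$ and using \eqref{e:step}, we obtain (ii).
\end{proof}

We end this section by describing the oscillations available in $H$. Let $\mV=\mR$ in case (S) and $\mV=\mR^d$ in case (V), so that $Dv$ takes values in $\mV\otimes(\mR^d)^{\otimes p}$. For $0\ne n\in\mR^d$ let $\mV_n=\mR$ in case (S) and $\mV_n=n^\perp$ in case (V), and set
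\[
W_n=\{a\otimes n^{\otimes p},\ a\in\mV_n\},\qquad \mS=\operatorname{span}\bigcup_{n\ne0}W_n .
\]
The space $W_n$ depends only on the line $\mR n$, and it does so continuously. If $v\in H$ is extended by zero, the Fourier transform of $Dv$ satisfies
\begin{equation}\label{e:fourier}
\mathcal F(Dv)(\xi)=i^p\,\mathcal Fv(\xi)\otimes\xi^{\otimes p}\in W_\xi+iW_\xi .
\end{equation}
In particular, $Dv\in\mS$ almost everywhere.

\begin{lemma}\label{l:wave}
Let $|n|=1$, $a\in C_c^\infty(\Omega;\mV_n)$, and let $\varphi$ be a smooth $1$-periodic function with mean zero. Put $y_k=k\,n\cdot x+c_k$, with arbitrary $c_k\in\mR$. Then there exist $w_k\in\cD$, supported in $\supp a$, such that uniformly in $\Omega$
\[
Dw_k=\varphi(y_k)\,a\otimes n^{\otimes p}+O(1/k).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be periodic with $\psi^{(p+1)}=\varphi$. In case (S) take $w_k=k^{-p}a\,\psi'(y_k)$. In case (V) take
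\[
(w_k)_i=k^{-p-1}\sum_l\partial_l\big[(a_in_l-n_ia_l)\psi(y_k)\big].
\]
This field is divergence-free by antisymmetry. Since $a\cdot n=0$, its leading term is again $k^{-p}a\,\psi'(y_k)$.
\end{proof}

\section{Error analysis}\label{sec:errors}

We first allow the partition to be refined at each iteration, and then keep it fixed.

\subsection{Error analysis: case of refined partitions}

Algorithm \ref{alg} is the method of \cite{NP} with a loop over partitions added. The loop is stopped by the residual test of inexact Newton methods \cite{DES}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE set $l=0$
\REPEAT
\STATE set $l=l+1$
\STATE find $\hl\in\Lambda^+(\cP_l)$ with $j(\hl)\le\inf_{\Lambda^+(\cP_l)}j+1/l$
\UNTIL{$\|e''(u;\kappa g(\hl),\cdot)-e'(u)\|_{H'}\le\|e'(u)\|_{H'}^2$}
\STATE set $\wt u=u-\kappa g(\hl)$
\end{algorithmic}
\caption{One gradient step with an optimized weight\newline
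\textbf{Input:} $u\ne\hu$, step size $\kappa>0$, partitions $\cP_l$ with $|\cP_l|\to0$\newline
\textbf{Output:} next iterate $\wt u$}
\label{alg}
\end{algorithm}

\begin{theorem}\label{th:quadratic}
Assume that $H$ is not exceptional and that $u\ne\hu$ lies in the ball where \eqref{e:convex} holds.
\begin{itemize}
\item[(i)] Let $\hl_l$, $l=1,2,\dots$, be chosen as in line 4 of Algorithm \ref{alg}. Then $\kappa g(\hl_l)$ converges in $H$ to the point of $\kappa G_u$ closest to $h$ in the norm $|\cdot|_u$.
\item[(ii)] Assume in addition that
\begin{equation}\label{e:kappa}
\kappa\,e''(u;v,v)\ge\|v\|_0^2,\qquad\forall v\in H.
\end{equation}
Then the limit in (i) is $h$, the loop in Algorithm \ref{alg} terminates, and
\begin{equation}\label{e:quad}
\|\wt u-\hu\|_H\le C\|u-\hu\|_H^2,\qquad C=\frac{\operatorname{Lip}(e'')+2M^2}{2m}.
\end{equation}
\end{itemize}
\end{theorem}

By the Poincar\'e inequality, \eqref{e:kappa} holds in the whole ball once $\kappa$ is large enough. The iterations then converge quadratically from every initial guess sufficiently close to $\hu$.

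\begin{proof}
The set $\kappa G_u$ is closed and convex, and it contains every $\kappa g(\lambda)$. By \eqref{e:j} and Theorem \ref{th:closure}(ii), $|\kappa g(\hl_l)-h|_u$ tends to the distance from $h$ to this set. A minimizing sequence for the distance to a closed convex subset of a Hilbert space converges to the closest point. This proves (i).

Under \eqref{e:kappa} we have $\|h/\kappa\|_0^2\le e''(u;h,h)/\kappa=e'(u;h/\kappa)$, so $h\in\kappa G_u$. The left side of the test in line 5 therefore tends to zero, while the right side is positive. When the loop stops,
\[
\|\kappa g(\hl)-h\|_H\le\frac1m\|e'(u)\|_{H'}^2\le\frac{M^2}m\|u-\hu\|_H^2 .
\]
Taylor's formula gives $\|u-h-\hu\|_H\le\frac1{2m}\operatorname{Lip}(e'')\|u-\hu\|_H^2$, and \eqref{e:quad} follows.
\end{proof}

\begin{remark}\label{r:X}
The energy may also be posed in a weaker space. Let $X$ be a Hilbert space with continuous embeddings $H\subset X\subset L^2$, where $H$ is dense in $X$ and not exceptional. Suppose that $e$ satisfies our assumptions, including \eqref{e:kappa}, in $X$. For $0<t<1$ the element $g=th/\kappa$ of $X$ satisfies $\|g\|_0^2<e'(u;g)$, so it is a limit in $X$ of elements of $G_u$. Hence Theorem \ref{th:quadratic}(ii) holds with the norms of $X$ and $X'$. This applies to $X=H^1_0(\Omega)$ and to $X=L^2(\Omega)$, with $H=H^2_0(\Omega)$ and $d\ge2$.
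\end{remark}

To measure the performance of the method when it is not quadratically convergent, let $B=\kappa e''(\hu):H\to H'$ and $|v|_B^2=\la Bv,v\ra$. For a nonempty set $\Lambda\subset\Lambda_\infty^+$ we define the worst-case contraction factor
\begin{equation}\label{e:rho}
\rho[\Lambda]=\sup_{0\ne v\in H}\ \inf_{\lambda\in\Lambda}\ \frac{|v-R_\lambda^{-1}Bv|_B}{|v|_B}.
\end{equation}

\begin{proposition}\label{p:rho}
(i) If $\hl\in\Lambda$ is chosen so that $j(\hl)\le\inf_\Lambda j+o(\|e'(u)\|_{H'}^2)$ as $u\to\hu$, then
\[
\limsup_{u\to\hu}\frac{|\wt u-\hu|_B}{|u-\hu|_B}=\rho[\Lambda].
\]
(ii) Let $\gamma=\min_{v\ne0}e''(\hu;v,v)/\|v\|_0^2$. If $H$ is not exceptional, then
\[
\rho[\Lambda^+_\infty]=\max\{0,1-\kappa\gamma\}.
\]
\end{proposition}

\begin{proof}
(i) Let $r=\|u-\hu\|_H$ and $v=\kappa B^{-1}e'(u)$, so that $\kappa g(\lambda)=R_\lambda^{-1}Bv$. The elements $v$, $h$ and $u-\hu$ differ by $o(r)$. The quotient $\kappa|\cdot|_u^2/|\cdot|_B^2$ tends to $1$ uniformly, and $\inf_\Lambda|\kappa g(\lambda)-h|_u=O(r)$. By \eqref{e:j},
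\[
|\wt u-\hu|_B=\inf_{\lambda\in\Lambda}|v-R_\lambda^{-1}Bv|_B+o(r).
\]
By the inverse function theorem, $u\mapsto v$ maps neighborhoods of $\hu$ onto neighborhoods of $0$. The claim follows by homogeneity.

(ii) Let $t=\min\{1,\kappa\gamma\}$. For every $v$ we have $\|tv\|_0^2\le\la Bv,tv\ra$. By Theorem \ref{th:closure}, with $Bv$ in place of $e'(u)$, $tv$ is a limit of elements $R_\lambda^{-1}Bv$. Hence $\rho[\Lambda_\infty^+]\le1-t$.

Now let $\kappa\gamma<1$. By Rellich's theorem the minimum defining $\gamma$ is attained at some $v$, and $Bv=\kappa\gamma(v,\cdot)_0$. Every $s=R_\lambda^{-1}Bv$ satisfies $\|s\|_0^2\le\kappa\gamma(v,s)_0$, whence $\|s\|_0\le\kappa\gamma\|v\|_0$. Therefore
\[
|v-s|_B^2\ge\kappa\gamma\|v-s\|_0^2\ge(1-\kappa\gamma)^2|v|_B^2 .\qedhere
\]
\end{proof}

Part (ii) shows that the threshold on $\kappa$ in \eqref{e:kappa} cannot be lowered.

\subsection{Error analysis: case of a fixed partition}\label{s:fixed}

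In this subsection we assume that
\begin{equation}\label{e:structure}
e''(\hu;v,w)=\int_\Omega A(x)Dv\cdot Dw\,dx+\la K_0v,w\ra ,
\end{equation}
where $A(x)$ is a symmetric linear map on $\mV\otimes(\mR^d)^{\otimes p}$ depending continuously on $x\in\overline\Omega$, and $K_0:H\to H'$ is compact. The maximum of the principal symbol is the continuous function
\[
\alpha(x)=\max\Big\{A(x)\eta\cdot\eta,\ \ \eta\in\bigcup_{n\ne0}W_n,\ |\eta|=1\Big\}.
\]

\begin{lemma}\label{l:high}
(i) For each $x_0\in\Omega$ there exist $w_k\in\cD$, with supports shrinking to $x_0$, such that $\|w_k\|_H=1$ and $e''(\hu;w_k,w_k)\to\alpha(x_0)$. In particular, $w_k\rightharpoonup0$ and $\alpha\ge m$.

(ii) If $w_k\rightharpoonup0$ in $H$, then $\limsup_k\big(e''(\hu;w_k,w_k)-\int_\Omega\alpha|Dw_k|^2dx\big)\le0$.
\end{lemma}

\begin{proof}
The term with $K_0$ tends to zero along any weakly null sequence, so only $A$ matters.

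(i) Let the maximum at $x_0$ be attained at $\eta=a_0\otimes n^{\otimes p}$, $|n|=1$. Apply Lemma \ref{l:wave} with $\varphi\ne0$ and $a=\zeta a_0$, where $0\ne\zeta\in C_c^\infty(\Omega)$. The quotient $\int ADw_k\cdot Dw_k/\|w_k\|_H^2$ tends to $\int\zeta^2A\eta\cdot\eta/\int\zeta^2$. Now shrink the support of $\zeta$ to $x_0$, take a diagonal sequence and normalize.

(ii) This is the quadratic theorem of compensated compactness \cite{T79}, whose short proof we recall. The form $Q(x)=A(x)-\alpha(x)\mathrm{Id}$ is nonpositive on every $W_n$. Given $\eps>0$, choose finitely many $\zeta_l\in C_c^\infty(\mR^d)$ and $x_l\in\overline\Omega$ such that $\sum\zeta_l^2=1$ on $\overline\Omega$ and $|Q-Q(x_l)|\le\eps$ on $\overline\Omega\cap\supp\zeta_l$. Fix $l$ and let $z_k=\zeta_lw_k$.

Since $w_k\to0$ in $H^{p-1}$, we have $Dz_k-\zeta_lDw_k\to0$ in $L^2$. In case (V) we also have $\dv z_k\to0$ in $H^{p-1}(\mR^d)$. Hence in both cases the component of $\mathcal F(Dz_k)(\xi)$ orthogonal to $W_\xi+iW_\xi$ tends to zero in $L^2$. Plancherel's theorem gives $\limsup_k\int Q(x_l)Dz_k\cdot Dz_k\le0$. It remains to sum over $l$ and let $\eps\to0$.
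\end{proof}

For $\rho\in[0,1)$ we set $\lambda_\rho=\kappa\alpha/(1+\rho)$, and we define
\begin{equation}\label{e:rho*}
\rho_*=\min\{\rho\in[0,1),\ \ B\ge(1-\rho)R_{\lambda_\rho}\}.
\end{equation}
The inequality is understood in the sense of quadratic forms. Its right side decreases continuously to zero as $\rho\to1$, so $\rho_*$ is well defined. It is the number described in (c) in the Introduction.

\begin{theorem}\label{th:saturation}
Assume \eqref{e:convex} and \eqref{e:structure}.
\begin{itemize}
\item[(i)] For every finite partition $\cP$ we have $\rho[\Lambda^+(\cP)]\ge\rho_*$.
\item[(ii)] If $H$ is not exceptional, then $\rho[\Lambda^+(\cP)]\to\rho_*$ as $|\cP|\to0$.
\end{itemize}
\end{theorem}

For (ii) we need a version of Theorem \ref{th:closure} which is uniform in the right-hand side. It states that, on one sufficiently fine partition, adaptively chosen weights can imitate any given nonnegative compact correction of the inner product.

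\begin{proposition}\label{p:uniform}
Assume that $H$ is not exceptional. Let $T=R_{\lambda_0}+K$, where $\lambda_0\in C(\overline\Omega)$ is positive and $K:H\to H'$ is compact, symmetric and nonnegative. Then
\[
\sup_{\|s\|_H\le1}\ \inf_{\lambda\in\Lambda^+(\cP)}\|R_\lambda^{-1}Ts-s\|_H\to0\quad\text{as }|\cP|\to0 .
\]
\end{proposition}

\begin{proof}
Suppose that the infimum stays above some $\delta>0$ for $s=s_k$ and $\cP=\cP_k$, where $\|s_k\|_H\le1$ and $|\cP_k|\to0$. Passing to a subsequence, we may write $s_k=s+w_k$, where $w_k\rightharpoonup0$ and $|Dw_k|^2dx$ converges weakly-$*$ to a measure $\nu$ on $\overline\Omega$. Given $\eps\in(0,1)$, let $\wt s$ and $\mu$ be provided by Theorem \ref{th:density} for the pair $(s,Ks)$ and this measure. Choose $\zeta\in C_c^\infty(\Omega)$, equal to $1$ on $\supp\mu$, with $\int\zeta^2d\nu<\eps$.

There exist $z_k\in H$ such that $Dz_k-\zeta Dw_k\to0$ in $L^2$. In case (S) we take $z_k=\zeta w_k$. In case (V) we fix a smooth connected open set $\Omega'$ with $\supp\zeta\subset\Omega'\Subset\Omega$. By Bogovski\u\i's theorem \cite[Section III.3]{G}, the divergence has a bounded right inverse from the mean-zero functions of $H_0^{p-1}(\Omega')$ into $H^p_0(\Omega';\mR^d)$. We apply it to $\dv(\zeta w_k)=\nabla\zeta\cdot w_k$, which tends to zero in $H^{p-1}_0(\Omega')$, and subtract the result from $\zeta w_k$. The field $z_k$ so obtained is divergence-free and compactly supported, hence it belongs to $H$.

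It follows that $\limsup\|z_k\|_H^2\le\eps$ and $L_\mu(w_k-z_k)\to0$ in $H'$. Put $v_k=\wt s+w_k-z_k$. Then $\limsup\|v_k-s_k\|_H\le2\sqrt\eps$ and
\[
R_{\lambda_0+\mu}v_k-Ts_k=R_{\lambda_0}(v_k-s_k)+(L_\mu\wt s-Ks)+L_\mu(w_k-z_k)-Kw_k .
\]
The last two terms tend to zero. Consequently,
\[
\limsup_k\|R_{\lambda_0+\mu}^{-1}Ts_k-s_k\|_H\le C\sqrt\eps,
\]
with $C$ independent of $\mu$ and $\eps$. By \eqref{e:step}, the same bound holds when $\lambda_0+\mu$ is replaced with its averages on $\cP_k$. For small $\eps$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:saturation}]
(i) Let $0\le\rho<\rho_*$ and suppose that $\rho[\Lambda^+(\cP)]<\rho$. As in the classical worst case for steepest descent, we combine two error components. One of them calls for a smaller weight and the other for a larger one, and we balance them in every cell.

The inequality $B\ge(1-\rho)R_{\lambda_\rho}$ fails. Since inversion reverses the order of positive operators, there is $f\in H'$ such that $y=R_{\lambda_\rho}^{-1}f$ and $v=B^{-1}f$ satisfy
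\begin{equation}\label{e:strict}
\|y\|_{\lambda_\rho}^2=\la f,R_{\lambda_\rho}^{-1}f\ra<(1-\rho)\la f,B^{-1}f\ra=(1-\rho)|v|_B^2 .
\end{equation}
After a small perturbation of $y$, and hence of $f$, all the numbers
\[
r_i=\int_{\Omega_i}\lambda_\rho|Dy|^2dx,\qquad q_i=\int_{\Omega_i}\lambda_\rho^2|Dy|^2dx
\]
are positive. Choose $x_i\in\Omega_i$ with $\lambda_\rho(x_i)\ge q_i/r_i$, and put $a_i=\kappa\alpha(x_i)=(1+\rho)\lambda_\rho(x_i)$. Then $E:=\sum_iq_i/a_i\le\sum_ir_i/(1+\rho)$, and \eqref{e:strict} gives
\begin{equation}\label{e:y}
\|y\|_0^2<(1-\rho)|v|_B^2-(1+\rho)E .
\end{equation}

Let $w_k^i$ be the sequence of Lemma \ref{l:high}(i) at $x_i$, with $k$ so large that it is supported in $\Omega_i$. Then $\la Bw_k^i,w_k^l\ra\to a_i\delta_{il}$. Define
\[
w_k=\sum_i\frac{\sqrt{q_i}}{a_i}\,w_k^i,\qquad v_k^\pm=v\pm w_k .
\]
We have $|w_k|_B^2\to E$ and $|v_k^\pm|_B^2\to|v|_B^2+E$. By our supposition there exist $\lambda^k\in\Lambda^+(\cP)$ such that
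\begin{equation}\label{e:suppose}
|v_k^+-s_k|_B\le\rho|v_k^+|_B,\qquad s_k=R_{\lambda^k}^{-1}Bv_k^+ .
\end{equation}
In particular, $(s_k)$ is bounded. Let $\lambda_i^k$ be the value of $\lambda^k$ on $\Omega_i$. Testing the equation for $s_k$ with $w_k^i$ gives $\lambda_i^k\int Ds_k\cdot Dw_k^i\,dx\to\sqrt{q_i}$. So the numbers $\lambda_i^k$ are bounded away from zero.

We now use the formula $\la F,R_\lambda^{-1}F\ra=\max_z\{2\la F,z\ra-\|z\|_\lambda^2\}$ twice. For $F=f=R_{\lambda_\rho}y$ we maximize pointwise under the integral sign. For $F=Bw_k$ we insert $z=\sum_i(\sqrt{q_i}/\lambda_i^k)w_k^i$. This yields
\[
\la f,R_{\lambda^k}^{-1}f\ra\le\sum_i\frac{q_i}{\lambda_i^k}+\|y\|_0^2,\qquad
\la Bw_k,R_{\lambda^k}^{-1}Bw_k\ra\ge\sum_i\frac{q_i}{\lambda_i^k}+o(1).
\]
By the symmetry of $R_{\lambda^k}^{-1}$, the difference of the two left sides equals $\la Bv_k^-,s_k\ra$. Together with \eqref{e:y}, this gives
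\[
\liminf_k\,\la Bv_k^-,v_k^+-s_k\ra\ge|v|_B^2-E-\|y\|_0^2>\rho\,(|v|_B^2+E).
\]
By the Cauchy--Schwarz inequality, this contradicts \eqref{e:suppose}. Hence $\rho[\Lambda^+(\cP)]\ge\rho$ for every $\rho<\rho_*$.

(ii) Let $\rho_*<\rho<1$ and $\lambda_0=\lambda_{\rho_*}$. The operator $J=R_{\lambda_0}^{-1}B$ is self-adjoint for $(\cdot,\cdot)_{\lambda_0}$, and $J\ge1-\rho_*$ by \eqref{e:rho*}. By Lemma \ref{l:high}(ii), $\limsup(Jw_k,w_k)_{\lambda_0}\le1+\rho_*$ for every sequence which is orthonormal for this inner product. Hence the spectral subspace of $J$ for $(1+\rho,\infty)$ has finite dimension.

Let $\phi(t)=1$ for $t\le1+\rho$ and $\phi(t)=t$ otherwise, and put $T=R_{\lambda_0}\phi(J)$. Then $T-R_{\lambda_0}$ is symmetric, nonnegative and of finite rank. Moreover, $T^{-1}B=\phi(J)^{-1}J$ is a function of $J$ with spectrum in $[1-\rho,1+\rho]$. Thus $s=T^{-1}Bv$ satisfies $|v-s|_B\le\rho|v|_B$ for all $v\in H$. Since $R_\lambda^{-1}Bv=R_\lambda^{-1}Ts$, Proposition \ref{p:uniform} gives $\limsup_{|\cP|\to0}\rho[\Lambda^+(\cP)]\le\rho$. Letting $\rho\to\rho_*$ and using (i) completes the proof.
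\end{proof}

\section{Construction of the weights}\label{sec:weights}

In this section we prove Theorem \ref{th:density}. Throughout, $H$ is not exceptional and the measure $\nu$ is fixed. For a subspace $U\subset\mS$, let $P_U$ be the orthogonal projection onto $U$, and define $L_{\mu,U}:H\to H'$ by
\[
\la L_{\mu,U}v,w\ra=\int_\Omega\mu\,P_UDv\cdot Dw\,dx .
\]
By \eqref{e:fourier}, $L_{\mu,\mS}=L_\mu$. We first show that scalar weights can imitate $L_{\mu,U}$ for many lines $U$, and then that these lines suffice.

\subsection{Weights supported on thin layers}

\begin{lemma}\label{l:layer}
Let $U\subset\mS$ be a subspace, $|n|=1$ and $U'=U\cap W_n^\perp$. For any $s\in H$, $0\le\mu\in C_c^\infty(\Omega)$ and $\eps>0$ there exist $\wt s\in H$ and $0\le\wt\mu\in C_c^\infty(\Omega)$ such that
\[
\|\wt s-s\|_H+\|L_{\wt\mu,U}\wt s-L_{\mu,U'}s\|_{H'}+\nu(\supp\wt\mu)<\eps .
\]
\end{lemma}

\begin{proof}
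As $L_{\mu,U'}$ is bounded, we may assume that $s\in\cD$. The space $U$ is the orthogonal sum of $U'$ and $P_UW_n$. Hence there is $a\in C_c^\infty(\Omega;\mV_n)$, a linear function of $Ds$, such that
\begin{equation}\label{e:short}
P_U(Ds+a\otimes n^{\otimes p})=P_{U'}Ds .
\end{equation}
Put $\sigma=\mu P_{U'}Ds$. This field is everywhere orthogonal to $W_n$.

Fix $0<\delta<1/4$. Let $\chi\ge0$ be smooth and $1$-periodic, with mean one and support in $[0,\delta]+\mathbb Z$. Let $\varphi$ be smooth and $1$-periodic, with mean zero, $\varphi=1$ on $[0,\delta]$ and $\int_0^1\varphi^2\le4\delta$. By Fubini's theorem we can choose $c_k\in[0,1]$ so that $y_k=k\,n\cdot x+c_k$ satisfies
\[
\nu\big(\{x,\ y_k(x)\in[0,\delta]+\mathbb Z\}\big)\le\delta\,\nu(\overline\Omega).
\]
Let $w_k$ be given by Lemma \ref{l:wave}, and set $s_k=s+w_k$ and $\mu_k=\chi(y_k)\mu$. Then
\begin{equation}\label{e:small}
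\limsup_k\|s_k-s\|_H^2\le4\delta\|a\|_0^2,\qquad\nu(\supp\mu_k)\le\delta\,\nu(\overline\Omega).
\end{equation}
Since $\varphi=1$ on the support of $\chi$, relation \eqref{e:short} gives
\[
\mu_kP_UDs_k=\sigma+(\chi(y_k)-1)\sigma+O(1/k).
\]

We claim that the functional $v\mapsto\int(\chi(y_k)-1)\sigma\cdot Dv\,dx$ tends to zero in $H'$. The Fourier series of $\chi-1$ converges absolutely and has no constant term. It is therefore enough to consider $e^{i\omega n\cdot x}\sigma$ with $|\omega|\to\infty$. By \eqref{e:fourier} and Plancherel's theorem,
\[
\Big|\int_\Omega e^{i\omega n\cdot x}\sigma\cdot Dv\,dx\Big|^2\le\|v\|_H^2\int_{\mR^d}\big|P_{W_{\xi+\omega n}}\mathcal F\sigma(\xi)\big|^2d\xi .
\]
The integrand is bounded by $|\mathcal F\sigma|^2$ and tends pointwise to $|P_{W_n}\mathcal F\sigma|^2=0$. The claim follows by dominated convergence.

Thus $L_{\mu_k,U}s_k\to L_{\mu,U'}s$ in $H'$ for each fixed $\delta$. In view of \eqref{e:small}, it suffices to take first $\delta$ small and then $k$ large.
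\end{proof}

We next identify lines which can be reached from $\mS$ by repeating the operation $U\mapsto U\cap W_n^\perp$. Call $(b,t_1,\dots,t_p)\in\mV\times(\mR^d)^p$ \emph{admissible} if its entries are nonzero, no two of the $t_l$ are parallel and, in case (V), $b\cdot t_l\ne0$ for all $l$. Since $d\ge2$, admissible tuples are dense. With each of them we associate $S=P_\mS(b\otimes t_1\otimes\dots\otimes t_p)$, so that
\[
S\cdot Dv=b\cdot\partial_{t_1}\cdots\partial_{t_p}v,\qquad v\in H.
\]

\begin{lemma}\label{l:lines}
For every admissible tuple, $S\ne0$ and there exist $r\ge1$ and unit vectors $n_1,\dots,n_r$ such that $\mR S=\mS\cap W_{n_1}^\perp\cap\dots\cap W_{n_r}^\perp$.
\end{lemma}

\begin{proof}
Let $\pi(n)=\prod_l(t_l\cdot n)$. For $a\in\mV_n$ we have $S\cdot(a\otimes n^{\otimes p})=(a\cdot b)\pi(n)$, so $S\ne0$. Let $Z$ consist of the nonzero $n$ with $\pi(n)=0$ and, in case (V), also of $b$. Then $S\perp W_n$ for all $n\in Z$. As $\mS$ has finite dimension, it is enough to show that every $\Sigma\in\mS$ with this property is a multiple of $S$.

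Define the homogeneous $\mV$-valued polynomial $\Sigma(n)$ of degree $p$ by $a\cdot\Sigma(n)=\Sigma\cdot(a\otimes n^{\otimes p})$, $a\in\mV$. In case (S) it vanishes on the $p$ distinct hyperplanes $t_l^\perp$, so $\Sigma(n)=c\,\pi(n)$ for a constant $c$.

In case (V), $\Sigma\perp W_n$ means that $\Sigma(n)\wedge n=0$. Hence $\Sigma(n)\wedge n=\pi(n)\,\omega(n)$, where $\omega$ is a linear map with values in the $2$-vectors. It satisfies $\omega(n)\wedge n=0$ for all $n$, and $\omega(b)=0$ because $\pi(b)\ne0$. Polarization gives $\omega(n)\wedge b=-\omega(b)\wedge n=0$. Consequently, $\omega(n)$ is a multiple of $b\wedge n$ whenever $n\notin\mR b$. Both maps $\omega$ and $n\mapsto b\wedge n$ are linear on $\mR^d/\mR b$, and the second is injective there. The factor is therefore a constant $c$, and $(\Sigma(n)-c\,\pi(n)b)\wedge n=0$ for all $n$.

In both cases $\Sigma-cS$ belongs to $\mS$ and is orthogonal to every $W_n$. Hence $\Sigma=cS$.
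\end{proof}

\subsection{Rigidity of generic functions}

We call $s\in H$ \emph{rigid} if $Ds\ne0$ almost everywhere and if the only $v\in H$ for which $Dv=\theta\,Ds$ almost everywhere, with a real function $\theta$, are the constant multiples of $s$.

\begin{lemma}\label{l:rigid}
Rigid elements are dense in $H$.
\end{lemma}

\begin{proof}
\emph{Step 1: a local criterion.} Let $s\in H$ be smooth in $\Omega$, and let $v\in H$ satisfy $Dv=\theta Ds$. On the open set where $Ds\ne0$ the function $\theta$ is locally in $L^2$. Let $\phi_1,\phi_2,\dots$ be the components of $\nabla^{p-1}s$. Each form $\theta\,d\phi_i$ is the differential of a component of $\nabla^{p-1}v$. Hence, in the sense of distributions on that set,
\begin{equation}\label{e:curl}
d\theta\wedge d\phi_i=0 .
\end{equation}
If two of the $d\phi_i$ are independent at a point, we can use the corresponding functions as two of the local coordinates. Then \eqref{e:curl} shows that $\theta$ is constant near this point.

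We need a little more in two \emph{borderline} cases: (S) with $d=p=2$, and (V) with $d=2$, $p=1$. There $s=\psi$, respectively $s=\nabla^\perp\psi$ locally, for a smooth scalar $\psi$. Up to order and sign, $\phi_i=\partial_i\psi$, $i=1,2$. Equation \eqref{e:curl} says that $\theta$ is annihilated by the vector fields $\nabla^\perp\phi_1$ and $\nabla^\perp\phi_2$. It is then annihilated by their commutator, which is $\pm\nabla^\perp\det\nabla^2\psi$. In these cases we add $\phi_3=\det\nabla^2\psi$ to the list, and \eqref{e:curl} remains true.

\emph{Step 2: the criterion fails in codimension at least two.} Let $\mathcal J$ be the space of $\mV$-valued polynomials of degree at most $p+1$, required to be divergence-free in case (V). The Taylor polynomial of $s$ at any point, recentered at the origin, belongs to $\mathcal J$ and determines the $d\phi_i$ there. Let $\mathcal B\subset\mathcal J$ be the real algebraic set on which no two of the $d\phi_i$ are independent. It contains the set where $Ds=0$. We claim that $\mathcal B$ has codimension at least two.

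On $\mathcal B$, the symmetry of $Ds$ forces $Ds=a\otimes n^{\otimes p}$ with $|n|=1$, and $a\cdot n=0$ in case (V). In case (S) such tensors form a set of dimension $d$, while $Ds$ ranges over a space of dimension $\binom{d+p-1}{p}$. The difference is $p-1$ if $d=2$, and at least $3$ if $d\ge3$. In case (V) they form a set of dimension $2d-2$, while $Ds$ ranges over a space of dimension
\[
d\binom{d+p-1}{p}-\binom{d+p-2}{p-1}\ge d(d-1).
\]
The difference is $p$ if $d=2$, and at least $(d-1)(d-2)\ge2$ if $d\ge3$. This proves the claim outside the borderline cases.

In those cases the condition $\nabla^2\psi=0$ has codimension three. On the hypersurface $\nabla^2\psi=c\,n\otimes n$, $c\ne0$, let $\tau$ be a unit vector orthogonal to $n$. Then $\partial_\tau\phi_3=c\,\partial_\tau^3\psi$. So membership in $\mathcal B$ imposes the further condition $\partial_\tau^3\psi=0$ on the third derivatives, and the claim holds again.

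\emph{Step 3: perturbation.} Let $\zeta>0$ in $\Omega$ be the sum of a series of functions in $C_c^\infty(\Omega)$ which converges uniformly with all derivatives. In case (S) let $\mathcal G$ consist of the functions $\zeta q$, where $q$ is a polynomial of degree at most $p+1$. In case (V) let it consist of the row-wise divergences $\dv(\zeta q)$, where $q$ is an antisymmetric matrix of polynomials of degree at most $p+2$. Then $\mathcal G$ is a finite-dimensional subspace of $H$.

At every point of $\Omega$ the Taylor polynomials of the elements of $\mathcal G$ fill $\mathcal J$. Indeed, $\zeta$ does not vanish, so the Taylor polynomial of $\zeta q$ is arbitrary up to the degree allowed for $q$. In case (V) we use in addition that a divergence-free homogeneous polynomial field $w$ of degree $l$ satisfies $\dv(w\otimes x-x\otimes w)=(l+d-1)w$.

Fix $s_0\in\cD$. The map which sends $(x,w)\in\Omega\times\mathcal G$ to the Taylor polynomial of $s_0+w$ at $x$ is thus a submersion into $\mathcal J$. The set $\mathcal B$ is a finite union of submanifolds of codimension at least two. By the parametric transversality theorem \cite[Chapter 2, \S3]{GP}, for almost every $w$ the resulting map on $\Omega$ is transverse to each of them. For such $w$ and $s=s_0+w$, the preimage $Z$ of $\mathcal B$ is closed in $\Omega$ and is a finite union of submanifolds of codimension at least two. Hence $Z$ has zero $(d-1)$-dimensional measure, and $\Omega\setminus Z$ is connected. By Step 1, $\theta$ is constant on $\Omega\setminus Z$, so $s$ is rigid. Since $w$ can be taken arbitrarily small, the lemma follows.
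\end{proof}

\subsection{Proof of Theorem \ref{th:density}}

If $f=0$, we take $\mu=0$ and $\wt s=s$. Otherwise, by Lemma \ref{l:rigid}, we may assume after an arbitrarily small change of $s$ that $s$ is rigid and $\la f,s\ra>0$. Let $\mathcal K\subset H'$ be the closed convex cone generated by the functionals $L_{\mu,\mR S}\,s$, where $0\le\mu\in C_c^\infty(\Omega)$ and $S$ comes from an admissible tuple. We claim that $f\in\mathcal K$.

If not, the Hahn--Banach theorem provides $v\in H$ with $\la f,v\ra<0$ and
\[
\int_\Omega\mu\,(S\cdot Ds)(S\cdot Dv)\,dx\ge0
\]
for all such $\mu$ and $S$. Using a countable dense set of admissible tuples, we find that for almost every $x$
\begin{equation}\label{e:sign}
\big(b\cdot\partial_{t_1}\cdots\partial_{t_p}s(x)\big)\big(b\cdot\partial_{t_1}\cdots\partial_{t_p}v(x)\big)\ge0,\qquad\forall\,b,t_1,\dots,t_p .
\end{equation}

Fix such an $x$ with $Ds(x)\ne0$, and take a product of small balls on which the first factor does not vanish. If two linear forms $\ell\ne0$ and $\ell'$ satisfy $\ell\ell'\ge0$ everywhere, then $\ell'$ is a nonnegative multiple of $\ell$. Both factors in \eqref{e:sign} are linear in each of $b,t_1,\dots,t_p$. On the chosen product their quotient is therefore independent of each variable separately, so it is a constant $\theta(x)\ge0$. Being polynomials, the two factors are proportional everywhere, that is, $Dv(x)=\theta(x)Ds(x)$. By rigidity, $v=cs$ with $c\ge0$. Then $\la f,v\ra\ge0$, a contradiction.

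Thus $f$ is arbitrarily close to a finite sum $\sum_iL_{\mu_i,\mR S_i}s$. We replace the terms of this sum one at a time. By Lemma \ref{l:lines} and finitely many applications of Lemma \ref{l:layer}, the pair $(s,L_{\mu_1,\mR S_1}s)$ can be approximated arbitrarily well by a pair $(s_1,L_{\wt\mu_1}s_1)$, with $\nu(\supp\wt\mu_1)$ arbitrarily small. The other operators in the sum are fixed and bounded, so their values change arbitrarily little when $s$ is replaced with $s_1$.

We then treat the second term in the same way, starting from $s_1$ and counting $L_{\wt\mu_1}$ among the fixed operators, and so on. After the last term we obtain the required $\wt s$ and $\mu=\sum_i\wt\mu_i$.\hfill$\Box$

\section{Model problems and the exceptional spaces}\label{sec:model}

\subsection{Two model problems}

Let $H$ be non-exceptional. Consider first the regularized least-squares energy
\[
e(u)=\tfrac12\|Fu-y\|_Y^2+\tfrac\beta2\big(\|Du\|_0^2+\|u\|_0^2\big),
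\]
where $F$ is a compact linear map from $H$ into a Hilbert space $Y$, $y\in Y$ and $\beta>0$. Here $\alpha=\beta$, and $\rho_*=0$ as soon as $\kappa\beta\ge1$. For such $\kappa$ there is no saturation. Given any $\rho>0$, on every sufficiently fine fixed partition each optimized step reduces the error in the energy norm at least by the factor $\rho$, whatever the iterate.

Next take case (V) with $p=1$, $c>1$, $\kappa\ge1$ and
\[
e''(\hu;v,v)=\int_\Omega c\,|\partial_1v|^2+\sum_{i\ge2}|\partial_iv|^2+|v|^2\,dx .
\]
Now $\alpha=c$. The inequality in \eqref{e:rho*} holds for $\rho=(c-1)/(c+1)$, and waves oscillating in the direction $x_2$ violate it for any smaller $\rho$. Therefore
\[
\rho[\Lambda^+_\infty]=0,\qquad\lim_{|\cP|\to0}\rho[\Lambda^+(\cP)]=\frac{c-1}{c+1}.
\]
At any given iterate, refinement recovers Newton's step. On any given partition, however, there are errors which oscillate inside the cells and defeat every weight. Hence the loop over partitions in Algorithm \ref{alg} cannot be omitted in general.

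\subsection{The exceptional spaces}

\begin{proposition}\label{p:exceptional}
Let $H$ be exceptional, $f\in H'$, and let $g\ne0$ belong to the closure in $H$ of $\{R_\lambda^{-1}f,\ \lambda\in\Lambda_\infty^+\}$. Then
\begin{equation}\label{e:extra}
\la f,v\ra\ge(g,v)_0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $p=1$ and $v=\max\{g,0\}$;
\item[(ii)] $d=1$, and $v\in H$ satisfies $v^{(p)}=\theta g^{(p)}$ with $0\le\theta\in L^\infty(\Omega)$.
\end{itemize}
Moreover, for every $\kappa>0$ there is a quadratic energy satisfying \eqref{e:convex}, \eqref{e:kappa} and \eqref{e:structure} for which $\rho_*=0$ but $\rho[\Lambda_\infty^+]>0$.
\end{proposition}

\begin{proof}
Let $g_k=R_{\lambda_k}^{-1}f\to g$. In case (i) we test the equation with $\max\{g_k,0\}$, drop the nonnegative term containing $\lambda_k$ and pass to the limit.

In case (ii), a function in $L^2(\Omega)$ is the $p$-th derivative of an element of $H$ if and only if it is orthogonal to the polynomials of degree less than $p$. Fix $\delta>0$. We look for a polynomial $q_k$ of degree less than $p$ such that $\theta_kg_k^{(p)}$ has this property, where
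\[
\theta_k=\theta+\delta+q_k\operatorname{sign}g^{(p)} .
\]
This is a linear system for $q_k$. Its right side tends to zero, and its matrix tends to the Gram matrix of $1,x,\dots,x^{p-1}$ for the measure $|g^{(p)}|\,dx$, which is invertible. Hence $q_k$ exists for large $k$ and tends to zero, so that eventually $\theta_k\ge0$. The elements $v_k\in H$ defined by $v_k^{(p)}=\theta_kg_k^{(p)}$ converge to $v+\delta g$, and
\[
\la f,v_k\ra-(g_k,v_k)_0=\int_\Omega\lambda_k\theta_k|g_k^{(p)}|^2dx\ge0 .
\]
Letting $k\to\infty$ and then $\delta\to0$ gives \eqref{e:extra}.

For the last assertion, let $g=g_1+g_2$, where $g_1\ge0\ge g_2$ are nonzero elements of $\cD$ with disjoint supports. Choose $\ell\in H'$ with $\la\ell,g_1\ra=-1$ and $\la\ell,g_2\ra=2$. Let $B=R_1+t\,\ell\otimes\ell$ with $t>\|g_1\|_H^2$, and let $e(u)=\la Bu,u\ra/(2\kappa)$. Then $\alpha=1/\kappa$ and $B\ge R_1$, so the hypotheses hold and $\rho_*=0$. The function $v=g_1$ is covered by (i) or (ii), but
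\[
\la Bg,g_1\ra-(g,g_1)_0=\|g_1\|_H^2-t<0 .
\]
Hence $g$ is not in the closure of $\{R_\lambda^{-1}Bg,\ \lambda\in\Lambda^+_\infty\}$, although $\|g\|_0^2\le\la Bg,g\ra$. By \eqref{e:rho}, $\rho[\Lambda_\infty^+]>0$.
\end{proof}

\begin{remark}
The model problem of \cite{NP} is posed in $H^1_0(-1,1)$. Its second variation at the minimizer is $\int a(v'w'+vw)\,dx$ with $a=1-x^2/2$. For this form, $\rho[\Lambda^+_\infty]>0$ for every $\kappa$. Indeed, choose $\varphi\in\cD$ with $\int(\kappa a-1)\varphi\,dx<0$, and $\zeta\in\cD$ equal to $1$ on an interval containing $\supp\varphi$. Let $g=\zeta+\eps\varphi$ with $\eps>0$. Then $v=\varphi$ is covered by (ii), while
\[
\la Bg,\varphi\ra-(g,\varphi)_0=\int(\kappa a-1)\varphi\,dx+O(\eps)<0
\]
for small $\eps$. The worst-case factor for this form is therefore bounded away from zero independently of $N$, which is consistent with the saturation observed in \cite{NP}. Yet $\rho_*=0$ for $\kappa\ge2$. The obstruction here comes from the extra inequalities \eqref{e:extra}, which are absent in the non-exceptional spaces.
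\end{remark}

\section{Conclusions}\label{sec:final}

We have shown that in dimension $d\ge2$, in the spaces $H^p_0$ with $p\ge2$ and in the solenoidal spaces of every order, the gradients generated by one scalar weight are dense in the largest set allowed by the energy identity. The nonconvex problem of finding the optimal weight therefore relaxes to a projection onto a convex set. When the step size satisfies \eqref{e:kappa}, the solution is Newton's step. With refined partitions, the projected estimate of \cite{NP} is then replaced by quadratic convergence in the full norm.

On a fixed partition, and for Hessians of the form \eqref{e:structure}, the worst-case contraction factor saturates exactly at the level \eqref{e:rho*}. This level does not increase when a nonnegative compact term is added to the Hessian, however large or nonlocal that term may be. The scalar spaces with $p=1$ or $d=1$, which include the setting of \cite{NP}, are precisely those among the spaces considered here in which these conclusions fail.

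Our results concern the convergence of the method and say nothing about its cost. The weights constructed above oscillate on several scales, and their contrast is not bounded as the accuracy increases. Since the proof uses duality and compactness, it gives no estimate of the number of cells. It also does not show that the local solvers proposed in \cite{NP} find a nearly global minimizer of $j$. Both questions remain open.

\begin{thebibliography}{99}

\bibitem{AP} D.~Ayala and B.~Protas. Extreme vortex states and the growth of enstrophy in three-dimensional incompressible flows. \emph{J. Fluid Mech.}, 818:772--806, 2017.

\bibitem{BMT} M.~Briane, G.~W. Milton, and A.~Treibergs. Which electric fields are realizable in conducting materials? \emph{ESAIM Math. Model. Numer. Anal.}, 48:307--323, 2014.

\bibitem{CS1} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.}, 12:1153--1176, 2002.

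\bibitem{CS2} M.~Camar-Eddine and P.~Seppecher. Determination of the closure of the set of elasticity functionals. \emph{Arch. Ration. Mech. Anal.}, 170:211--245, 2003.

\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug. Inexact Newton methods. \emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.

\bibitem{G} G.~P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}. Springer, second edition, 2011.

\bibitem{GNS} T.~Gergelits, B.~F. Nielsen, and Z.~Strako\v s. Generalized spectrum of second order differential operators. \emph{SIAM J. Numer. Anal.}, 58:2193--2211, 2020.

\bibitem{GP} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{KN} J.~Kar\'atson and J.~W. Neuberger. Newton's method in the context of gradients. \emph{Electron. J. Differential Equations}, 2007(124):1--13, 2007.

\bibitem{MS} A.~Marino and S.~Spagnolo. Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 23:657--673, 1969.

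\bibitem{MC} G.~W. Milton and A.~V. Cherkaev. Which elasticity tensors are realizable? \emph{J. Eng. Mater. Technol.}, 117:483--493, 1995.

\bibitem{N} J.~W. Neuberger. \emph{Sobolev Gradients and Differential Equations}. Springer, second edition, 2010.

\bibitem{NP} A.~Novruzi and B.~Protas. A gradient method in a Hilbert space with an optimized inner product: achieving a Newton-like convergence. arXiv:1803.02414, 2018.

\bibitem{PBH} B.~Protas, T.~R. Bewley, and G.~Hagen. A computational framework for the regularization of adjoint analysis in multiscale PDE systems. \emph{J. Comput. Phys.}, 195:49--89, 2004.

\bibitem{T79} L.~Tartar. Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV}, pages 136--212. Pitman, 1979.

\bibitem{T94} L.~Tartar. Remarks on optimal design problems. In \emph{Calculus of Variations, Homogenization and Continuum Mechanics}, pages 279--296. World Scientific, 1994.

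\bibitem{Z} O.~Zaytsev. On strong closure of sets of feasible states associated with families of elliptic operators. \emph{Z. Anal. Anwendungen}, 17:565--575, 1998.

\end{thebibliography}

\end{document}
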